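\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Prefix-Sums Algorithms for Arbitrary Arrival Times and Deadlines,
  Optimal up to Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Parallel scan algorithms are usually analyzed as if all $p$
  processors started and finished together. We let processor $r$ enter
  the scan at time $a_r$ and require it to leave by time $d_r$, for
  arbitrary integer times that are known in advance. In a one-ported
  message-passing system with buffered messages, an exclusive or
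  inclusive scan under an associative operator $\oplus$ is then
  possible only if all row and column sums of the triangular matrix
  $(2^{a_i-d_j})_{i\leq j}$ are at most one. We prove that this
  condition is also sufficient, once the deadlines are extended by an
  absolute constant. Our algorithm uses $O(p+H)$ messages and
  applications of $\oplus$, where
  $H=\sum_{i<j}(d_j-a_i)2^{a_i-d_j}$, and we show that this is optimal
  up to a constant factor on every instance. The same characterization
  of delay and size holds for prefix circuits of fan-out two with
  unit-delay gates. The additive constant is $9$ for circuits and
  $255$ for message passing, so the latter result is of asymptotic
  interest. For unknown arrival times, we obtain one fixed program
  that always completes within $\log_2\log_2p+O(1)$ rounds of the
  optimum, and show that no fixed program has a better leading term.
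\end{abstract}

\section{Introduction}

In a scan, $p$ processors with ranks $0,\ldots,p-1$ hold vectors
$V_0,\ldots,V_{p-1}$ and combine them with an associative, not
necessarily commutative operator $\oplus$. There are two variants,
provided by MPI~\cite{MPI} as \textsf{MPI\_Scan} and
\textsf{MPI\_Exscan}:
\begin{itemize}
\item In the inclusive scan, every processor $r$ obtains
  $W_r=V_0\oplus\cdots\oplus V_r$.
\item In the exclusive scan, every processor $r>0$ obtains
  $W_r=V_0\oplus\cdots\oplus V_{r-1}$.
\end{itemize}

For short vectors and one-ported communication, the main costs are the
number of rounds and the number of applications of $\oplus$. Doubling
solves the inclusive problem in $\ceil{\log_2p}$
rounds~\cite{HillisSteele,KoggeStone}. Tr\"aff~\cite{Traff25,Traff26}
gave doubling algorithms for the exclusive problem that economize on
both costs. In these analyses, all processors begin in the same round,
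and only the last one to finish matters.

The processes of real programs reach a collective operation at quite
different times~\cite{Faraj}, and some are needed back sooner than
others. A scan leaves much room to exploit this. Its result at rank
$r$ does not depend on higher ranks, so some processors may leave
before others have arrived. The general form of the question about
rounds and applications is therefore as follows. An \emph{instance}
$(a,d)$ gives each processor an integer arrival time $a_r$ and an
integer deadline $d_r\geq a_r$, and the processor can take part only
between these times. Which instances admit a scan, and how many
applications of $\oplus$ do they need?

The information held by a processor can at most double in a round, and
so can the number of processors that have heard of an input. This leads
to two families of Kraft inequalities,
\begin{equation}
  \sum_{i\leq r}2^{a_i}\leq 2^{d_r}
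  \qquad\text{and}\qquad
  \sum_{j\geq r}2^{-d_j}\leq 2^{-a_r}
  \qquad\text{for } 0\leq r<p. \tag{K}\label{eq:K}
\end{equation}
The first concerns only the reduction to processor $r$, and the second
only the broadcast from processor $r$. A scan has to perform all these
reductions and broadcasts together, in rank order, through the same
ports, and on those processors that happen to be present.

We show that this costs only a constant number of rounds. Whenever
\eqref{eq:K} holds, both scans can be performed with every processor
$r$ leaving by time $d_r+c$, for an absolute constant $c$
(Theorem~\ref{thm:mp}). Each message is a single vector, and a
processor applies $\oplus$ at most once per round. We assume that the
instance is known in advance, and that a message is buffered until its
receiver takes it, as in the eager protocols used for short messages.
Some buffering is unavoidable for such a statement, since
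\eqref{eq:K} allows $p=2$ processors that are present at widely
separated times.

We also determine the amount of computation. Let
\begin{equation*}
  H=H(a,d)=\sum_{i<j}(d_j-a_i)\,2^{a_i-d_j}
\end{equation*}
be the entropy of the weights $2^{a_i-d_j}$. Our algorithm uses
$O(p+H)$ messages and applications of $\oplus$, and for $p\geq3$ every
algorithm needs $\Omega(p+H)$ of both (Theorem~\ref{thm:lower}). For
prefix circuits of fan-out two with unit-delay gates, \eqref{eq:K} is
likewise necessary, it is sufficient up to nine gate delays, and the
optimal size is $\Theta(p+H)$ (Theorem~\ref{thm:circuit}). Finally, if
the arrival times are unknown, the best fixed program loses
$\log_2\log_2p\pm O(1)$ rounds in completion time, whereas the doubling
algorithms can lose $\log_2p-O(1)$ (Corollary~\ref{cor:fixed}).

For a single reduction or fan-out tree, the role of the Kraft
inequality is classical~\cite{Golumbic,HKP}, also when the order of the
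leaves is prescribed~\cite{GilbertMoore,KirkpatrickKlawe}. MPI
reduction with known arrival times was studied by Marendi\'c et
al.~\cite{Marendic}. For all prefixes together, the closest work is on
circuits. Zimmermann~\cite{Zimmermann} synthesizes prefix circuits for
given timing constraints. Rautenbach, Szegedy and Werber~\cite{RSW}
obtain essentially optimal overall delay for given arrival times with
$O(p\log\log p)$ gates. Held and Spirkl~\cite{HeldSpirkl} treat the
logic-gate delay of prefix adders, and are within an additive constant
for a single carry bit. These constructions do not restrict the fan-out
to two, and the general method for doing so afterwards~\cite{HKP}
guarantees only an additive loss of about $\log_2p$. Algorithms for
size--delay fronts with given arrival times are considered
in~\cite{Zonal}. We know of no earlier result, in either of our models,
that meets arbitrary arrival times and individual deadlines within an
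additive constant, or that determines the size for every instance.

\section{Lower Bounds}
\label{sec:lower}

Round $t$ lasts from time $t-1$ to time $t$. Processor $r$ takes part
in the rounds $a_r<t\leq d_r$. In each of them, it may send one message
made from what it knew before the round, and receive one message that
was sent to it in this or an earlier round. Local computation takes no
time. Algorithms have a communication pattern that is independent of
the input values, and form their results by copying and by applying
$\oplus$, which may be any associative operator. For the lower bounds,
messages may have any length.

A \emph{prefix circuit} is an acyclic network of input nodes and gates.
A gate either applies $\oplus$ to two incoming wires or copies one
incoming wire, and has unit delay. Every node has at most two outgoing
wires, and the inclusive prefix sums appear at nodes without outgoing
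wires. The circuit meets $(a,d)$ if each $W_j$ is ready by time $d_j$
when each $V_i$ is supplied at time $a_i$.

An algorithm defines a graph with nodes $(r,t)$ for
$a_r\leq t\leq d_r$. It has \emph{local edges} $(r,t-1)\to(r,t)$, and a
\emph{message edge} $(r,t-1)\to(r',t')$ for each message sent by $r$ in
round $t$ and received by $r'$ in round $t'$. All in-degrees and
out-degrees are at most two, and time increases along every edge. The
\emph{source} $(i,a_i)$ has no incoming edge, and the \emph{sink}
$(j,d_j)$ has no outgoing edge. Source $i$ reaches sink $j$ whenever
$i\leq j$: for $i<j$ because $W_j$ depends on $V_i$, and for $i=j$ by
local edges. A prefix circuit has the same properties, with its inputs
as sources and its outputs as sinks of time at most $d_j$.

By induction forwards and backwards in time, every node $z$ of time $t$
satisfies
\begin{equation}
  \sum_{i:\ \text{source $i$ reaches $z$}}2^{a_i}\leq2^t,
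  \qquad
  \sum_{j:\ \text{$z$ reaches sink $j$}}2^{-d_j}\leq2^{-t}.
  \label{eq:node}
\end{equation}
At the sinks and sources, this gives \eqref{eq:K}.

To count operations, give each pair $i<j$ the weight
$w_{ij}=2^{a_i-d_j}$. By \eqref{eq:node}, the pairs that are connected
through any one node have total weight at most one. We also use that,
if positive numbers $q_{ij}$ satisfy $\sum_{i:i<j}q_{ij}\leq1$ for
every $j$, then
\begin{equation}
  \sum_{i<j}w_{ij}\log_2\frac{1}{q_{ij}}
  =H-\sum_{i<j}w_{ij}\log_2\frac{q_{ij}}{w_{ij}}
  \geq H-\sum_{i<j}q_{ij}\geq H-p.
  \label{eq:gibbs}
\end{equation}

Let $N$ be the number of applications of $\oplus$. For $i<j$, choose an
occurrence of $V_i$ in the binary expression that yields $W_j$, and let
$n_{ij}$ be its depth. Then $\sum_i2^{-n_{ij}}\leq1$. Each application
takes place at some node, and so serves pairs of total weight at most
one. Hence $N\geq\sum w_{ij}n_{ij}\geq H-p$ by \eqref{eq:gibbs}. Also
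$N\geq p-2$, because $W_{p-1}$ depends on at least $p-1$ inputs.

Let $M$ be the number of messages. For $i<j$, choose a path from source
$i$ to sink $j$, and let $m_{ij}$ be its number of message edges. As
before, $M\geq\sum w_{ij}m_{ij}$. Walk backwards from sink $j$, taking
the local edge with probability $3/4$ and the message edge with
probability $1/4$, and stop if the selected edge does not exist. The
walk ends at source $i$ with probability at least
$q_{ij}=4^{-m_{ij}}(3/4)^{d_j-a_i}$. Thus \eqref{eq:gibbs} applies and
gives $2M+H\log_2\frac43\geq H-p$, so that $M\geq H/4-p/2$. Also
$M\geq p-1$, because every processor $r>0$ receives a message. We have
proved the following.

\begin{theorem}
  \label{thm:lower}
  If an exclusive or inclusive scan algorithm or a prefix circuit
  meets $(a,d)$, then \eqref{eq:K} holds. For $p\geq3$, it applies
  $\oplus$ $\Omega(p+H)$ times, and an algorithm sends $\Omega(p+H)$
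  messages.
\end{theorem}

Under \eqref{eq:K}, we have $d_j\geq a_i$ for $i\leq j$ and
$\sum_{i\leq j}2^{a_i-d_j}\leq p$. Extending all deadlines by an
integer $c\geq0$ therefore gives
\begin{equation}
  2^{-c}H(a,d)\leq H(a,d+c)\leq H(a,d)+p. \label{eq:shift}
\end{equation}
In particular, the bound $\Omega(p+H(a,d))$ remains valid when the
deadlines are extended by a constant.

\section{Algorithm for Circuits}
\label{sec:circuit}

Inequality \eqref{eq:node} suggests a picture. Draw the pair $(i,j)$ as
a rectangle of width $2^{a_i}$ and height $2^{-d_j}$. A node of time
$t$ can then serve a box of width $2^t$ and height $2^{-t}$, and we
will use such boxes as gates. The obstacle is the diagonal $i=j$: a box
that it crosses would have to hold different sums for different
outputs. We lay out the rectangles so that this never happens, after
setting aside some pairs close to the diagonal that ordinary trees can
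handle.

We construct a network for the exclusive scan. Put
\begin{displaymath}
  x_r=2^{a_r},\qquad y_r=2^{-d_r},\qquad
  P_r=\sum_{i\leq r}x_i,\qquad Q_r=\sum_{j\geq r}y_j,
\end{displaymath}
with $P_{-1}=Q_p=0$, and write $x(C)$ and $y(C)$ for sums over a set
$C$ of ranks. The instance has \emph{slack} $s$ if
$y_rP_r\leq2^{-s}$ and $x_rQ_r\leq2^{-s}$ for all $r$. Thus $(a,d+s)$
has slack $s$ if $(a,d)$ satisfies \eqref{eq:K}. During the
construction we assume slack $4$.

\paragraph{Cells.}
Partition the ranks from left to right into \emph{cells}, each a
longest possible run $C$ with $x(C)y(C)\leq1/8$. A single rank always
qualifies. Let $C^+$ be $C$ together with the next rank, and let
$C^+=C$ for the last cell. Put $\sigma=\max\{2x(C),1/(4y(C^+))\}$ and
$\tau_C=\ceil{\log_2\sigma}$. We have $\sigma\leq1/(4y(C))$. If $C$ is
not last, then $x(C^+)y(C^+)>1/8$, and so $\sigma\leq2x(C^+)$.
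Therefore
\begin{equation}
  2x(C)\leq2^{\tau_C}\leq4x(C^+),\qquad
  2y(C)\leq2^{-\tau_C}\leq4y(C^+),
  \label{eq:cell}
\end{equation}
except that the bound $4x(C^+)$ is not claimed for the last cell. In
particular, $a_r<\tau_C<d_r$ for $r\in C$. A pair $(i,j)$ is \emph{far}
if the cell of $i$ strictly precedes the cell of $j$.

\paragraph{Layout.}
A \emph{dyadic interval} has the form $[k2^t,(k+1)2^t)$ for integers
$k\geq0$ and $t$. Any two are nested or disjoint. To \emph{pack} a
sequence of powers of two, we give each in turn the leftmost dyadic
interval of that length to the right of its predecessor. The gap before
an interval is shorter than the interval. So, as in alphabetic
coding~\cite{GilbertMoore}, every initial part of the sequence occupies
at most twice its total length.

On the horizontal axis, pack intervals $I_C$ of length $2^{\tau_C}$ in
increasing order of the cells. Inside $I_C$, pack intervals $I_r$ of
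length $x_r$ in increasing order of $r\in C$. On the vertical axis,
pack intervals $J_C$ of length $2^{-\tau_C}$, and inside them intervals
$J_r$ of length $y_r$, both in decreasing order. The inner intervals
fit by \eqref{eq:cell}.

Let $f$ be the first rank of a cell. Each rank lies in at most two sets
$C^+$. By \eqref{eq:cell}, the $I_C$ of the cells before $f$ lie in
$[0,16P_f)$, and the $J_C$ of the remaining cells lie in $[0,16Q_f)$.
For every far pair $(i,j)$, there is thus an $f$ with $i<f\leq j$ and
\begin{equation}
  I_i\times J_j\subseteq[0,16P_f)\times[0,16Q_f)
  \subseteq[0,2^{d_j})\times[0,2^{-a_i}).
  \label{eq:far}
\end{equation}
The last step uses $P_f\leq P_j$, $Q_f\leq Q_i$ and the slack.
Similarly, for $r\in C$, the cell intervals before $I_C$ end by
$16P_r\leq2^{d_r}$, and $I_C$ ends at most
$2\cdot2^{\tau_C}\leq2^{d_r}$ later. With the same argument on the
vertical axis, we get
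\begin{equation}
  I_r\subseteq[0,2^{d_r+1}),\qquad J_r\subseteq[0,2^{1-a_r}).
  \label{eq:own}
\end{equation}

\paragraph{Far pairs.}
For integers $t$ and $k,l\geq0$, the \emph{tile} $(t,k,l)$ of
\emph{time} $t$ is the rectangle
\begin{displaymath}
  [k2^t,(k+1)2^t)\times[l2^{-t},(l+1)2^{-t})
\end{displaymath}
of area one. These are the tiles of the Walsh phase plane, familiar
from harmonic analysis~\cite{Thiele}. A tile \emph{carries} a far pair
$(i,j)$ if it contains $I_i\times J_j$. The pair is carried by exactly
one tile of each time $t$ with $a_i\leq t\leq d_j$, and by no others.
We discard the tiles that carry no pair.

\begin{lemma}
  \label{lem:product}
  The pairs carried by a tile form a Cartesian product.
\end{lemma}

\begin{proof}
  Let the tile be $X\times Y$, of time $t$. The sets
  $A=\{i:I_i\subseteq X\}$ and $B=\{j:J_j\subseteq Y\}$ are runs of
  consecutive ranks, and the tile carries the far pairs of
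  $A\times B$. If $A$ lies in one cell, then being far depends only on
  $j$, and we are done. The same holds with the roles exchanged if $B$
  lies in one cell.

  Otherwise, for each cell $C$ that meets $A$, the dyadic interval $X$
  meets $I_C$ without being contained in it. Hence $I_C\subsetneq X$
  and $\tau_C<t$. In the same way, each cell that meets $B$ has
  $J_C\subsetneq Y$ and $\tau_C>t$. The cells meeting $A$ and those
  meeting $B$ are therefore two disjoint runs. As some pair of
  $A\times B$ is far, all are.
\end{proof}

The \emph{inputs} of a tile are the first components of the pairs it
carries. We make each tile a gate, with the invariant that it computes
the sum, in rank order, of the $V_i$ over its inputs $i$. A wire leads
from a tile of time $t$ to a tile of time $t+1$ whenever they carry a
common pair. The only possible wires are
\begin{equation}
  (t,k,l)\to(t+1,\floor{k/2},2l)\quad\text{and}\quad
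  (t,k,l)\to(t+1,\floor{k/2},2l+1),
  \label{eq:wires}
\end{equation}
so fan-in and fan-out are at most two.

To establish the invariant, consider a tile $X\times Y$. If $X=I_i$ for
some $i$, then $i$ is its only input and no tile precedes it. By
\eqref{eq:far}, it must be $I_i\times[0,2^{-a_i})$. We call it the
\emph{first tile} of $i$, and let it copy $V_i$ from \emph{input node}
$i$, to which we give time $a_i-1$.

Otherwise, each of its pairs is also carried one time step earlier, by
a tile whose horizontal side is a half $X'$ of $X$. Let $(i,j)$ be a
pair that the two tiles share. By Lemma~\ref{lem:product}, the inputs
of the earlier tile are the $i'$ with $(i',j)$ far and
$I_{i'}\subseteq X'$. Those of the later tile are the $i'$ with
$(i',j)$ far and $I_{i'}\subseteq X$. So the earlier tile supplies
exactly the part of the sum that belongs to $X'$. The gate combines the
left half with the right half, or copies its only predecessor.

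Again by \eqref{eq:far}, the only possible tile with vertical side
$J_j$ is $[0,2^{d_j})\times J_j$, the \emph{last tile} of $j$. It has
no successor, and computes the sum over all cells before that of $j$.
Every tile that is not a last tile has a successor.

\paragraph{Pairs within a cell.}
For these we use the two sweeps of Brent and Kung~\cite{BrentKung}, on
a tree that respects both arrival times and deadlines. Fix a cell $C$
and let $\tau=\tau_C$. By \eqref{eq:cell}, the numbers
$\max\{2^{a_r-\tau},2^{\tau-d_r}\}$, $r\in C$, sum to at most one. Pack
them into $[0,2)$ in rank order. Take the tree formed by the resulting
intervals and their dyadic ancestors in $[0,2)$, and suppress the nodes
with one child. This gives an ordered binary tree in which leaf $r$ has
depth at most $1+\min\{\tau-a_r,d_r-\tau\}$.

Each node of depth $h\geq1$ gets two gates. Its \emph{up gate}, of time
$\tau+1-h$, computes the sum over the leaves below the node. It uses
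the up gates of the children, or the input node in the case of a leaf.
Its \emph{down gate}, of time $\tau+h$, computes the sum over the
leaves to the left of the node. It uses the down gate of the parent and
the up gate of the left sibling, as far as these exist, and is omitted
if the sum is empty. The up gate of leaf $r$ has time at least $a_r$,
and its down gate has time at most $d_r+1$.

Finally, for $r>0$, an \emph{output gate} of time $d_r+2$ combines the
last tile of $r$ with the down gate of leaf $r$. At least one of the
two exists, and the result is the exclusive prefix sum. We call the
whole the \emph{tile network}. Its fan-out is at most two, and time
increases along every wire.

\paragraph{Size.}
We distinguish four kinds of tiles. The last column of the following
table is read off from \eqref{eq:wires}.
\begin{center}
  \begin{tabular}{lll}
    \toprule
    Kind & Condition & Possible kinds of successors\\
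    \midrule
    reduce & $k\geq1,\ l=0$ & all\\
    exchange & $k\geq1,\ l\geq1$ & exchange, broadcast\\
    corner & $k=0,\ l=0$ & corner, broadcast\\
    broadcast & $k=0,\ l\geq1$ & broadcast\\
    \bottomrule
  \end{tabular}
\end{center}
A reduce tile has at most one successor of its own kind. The reduce
tiles thus form a forest directed towards its roots, whose leaves are
first tiles. Every tile $(t,1,0)$ is a root. Symmetrically, the
broadcast tiles form a forest directed away from its roots, whose
leaves are last tiles. Each of the two forests has at most $p$ leaves.

\begin{lemma}
  \label{lem:size}
  There are $O(p+H)$ exchange tiles. All but $O(p+H)$ gates of the tile
  network have exactly one incoming and one outgoing wire.
\end{lemma}

\begin{proof}
  Let $b$ be the number of exchange tiles. By \eqref{eq:far}, each
  exchange tile $(t,k,l)$ has an $f$ with
  \begin{equation}
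    k2^t<16P_f\qquad\text{and}\qquad l2^{-t}<16Q_f. \label{eq:exch}
  \end{equation}
  Since $k,l\geq1$, the tile lies in $[0,32P_f)\times[0,32Q_f)$. It is
  therefore covered by the rectangles
  \begin{displaymath}
    R_{ij}=[32P_{i-1},32P_i)\times[32Q_{j+1},32Q_j),\qquad i\leq j.
  \end{displaymath}
  If a point $(\xi,\eta)\in R_{ij}$ lies in an exchange tile of time
  $t$, then $2^t\leq\xi<32P_j\leq2^{d_j+1}$ and
  $2^{-t}\leq\eta<32Q_i\leq2^{1-a_i}$, so $a_i\leq t\leq d_j$. Tiles of
  equal time are disjoint and have area one. Comparing areas,
  \begin{displaymath}
    b\leq\sum_{i\leq j}1024\,x_iy_j\,(d_j-a_i+1)=O(p+H).
  \end{displaymath}

  At most $p$ reduce tiles have two incoming wires. A corner or
  broadcast tile with two incoming wires has a predecessor with $k=1$,
  which is an exchange tile or one of the at most $p$ roots of the
  reduce forest. Only $O(p)$ nodes are not tiles. Hence $O(p+b)$ gates
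  have two incoming wires. Every tile has an incoming and an outgoing
  wire. Counting the wires at both ends then shows that $O(p+b)$ nodes
  have two outgoing wires.
\end{proof}

Now let $(a,d)$ satisfy \eqref{eq:K}, and build the tile network for
$(a,d+4)$. Replace each gate with one incoming and one outgoing wire by
a wire. To obtain inclusive sums, add a new input node of time $a_r-2$
that feeds both the old input node and a new output gate of time
$d_r+7$. This gate appends $V_r$ to the exclusive sum. Finally, shift
all times by two. With Lemma~\ref{lem:size} and \eqref{eq:shift}, we
arrive at the result for circuits.

\begin{theorem}
  \label{thm:circuit}
  If $(a,d)$ satisfies \eqref{eq:K}, then a prefix circuit of fan-out
  two with $O(p+H(a,d))$ gates meets $(a,d+9)$.
\end{theorem}

\section{Algorithm for Message Passing}
\label{sec:mp}

The gates must now be evaluated by processors that are present at the
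right time. We cannot afford even a constant slowdown, so almost every
gate must find one of its operands already in place. We first divide
the network into a constant number of tasks per rank, each of which one
processor can perform at full speed. We then let small groups of
processors act as single ranks.

\paragraph{Jobs.}
Replace by a wire each corner tile whose neighbors are all corner
tiles. Such a tile has one incoming and one outgoing wire. Counting
input nodes as gates, we divide the gates into \emph{stages}
$0,\ldots,7$ in the following order: input nodes, up gates, down gates,
reduce tiles, exchange tiles, corner tiles, broadcast tiles, output
gates. No wire leads to a lower stage. A \emph{job} will be a set of
gates of one stage, with a rank as its \emph{owner}. A wire between
different jobs is \emph{external}.

\begin{lemma}
  \label{lem:jobs}
  If the instance has slack $10$, the gates can be partitioned into
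  jobs such that:
  \begin{enumerate}
  \item[(a)] Each rank $r$ owns at most nine jobs. Its gates have times
    in $[a_r-1,d_r+2]$, and those of one stage have distinct times.
  \item[(b)] A gate with two incoming external wires is the earliest of
    its job, and one of these wires comes from a lower stage. A gate
    with two outgoing external wires is the latest of its job, and one
    of these wires leads to a higher stage.
  \item[(c)] There are $O(p+H)$ external wires.
  \end{enumerate}
\end{lemma}

\begin{proof}
  The input node and the output gate of $r$ are one job each, owned by
  $r$.

  The up gates and the reduce tiles each form a forest directed towards
  the roots. Each leaf starts a job, owned by the rank whose input it
  copies. Every other gate joins the job of one of its predecessors.
  The jobs are paths, their first gates have one incoming wire, and no
  gate has two successors in its own stage. This gives (b). The up
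  gates of $r$ have times in $[a_r,\tau_C]$, where $C$ is its cell. A
  reduce tile $(t,k,0)$ of $r$ has $I_r$ within its horizontal side,
  and $k\geq1$. So $2^t\leq\min I_r$, and $a_r\leq t\leq d_r$ by
  \eqref{eq:own}. The down gates and the broadcast tiles are treated in
  the same way with the wires reversed. Each of their jobs is owned by
  the rank whose output gate it feeds, and the times lie in
  $[\tau_C,d_r+1]$ and $[a_r,d_r]$, respectively.

  Each remaining corner tile is a job of its own, and (b) holds by
  \eqref{eq:wires}. It has a wire from an input node or a root of the
  reduce forest, or a wire to an output gate or a root of the broadcast
  forest. We give it the owner of one such neighbor, which puts its
  time in the required range. A reduce job contains at most one root,
  and a rank whose first tile is a corner tile has no reduce job. So a
  rank acquires at most one corner tile through an incoming wire, and
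  likewise at most one through an outgoing wire. Different corner tiles
  have different times.

  For the exchange tiles we use bit reversal. If $l=\sum_ml_m2^m$ in
  binary, the \emph{label} of $(t,k,l)$ is
  \begin{displaymath}
    \xi=2^t\Bigl(k+\sum_{m\geq0}l_m2^{-m-1}\Bigr).
  \end{displaymath}
  Time and label determine $k$ and $l$. The triples with the same label
  at the adjacent times are
  \begin{displaymath}
    (t-1,\,2k+l_0,\,\floor{l/2})\qquad\text{and}\qquad
    (t+1,\,\floor{k/2},\,2l+(k\bmod2)),
  \end{displaymath}
  which are one of the two possible predecessors and one of the two
  possible successors. A job consists of all exchange tiles with a
  given label. A tile can then have two incoming external wires only if
  $l=1$. In that case both come from reduce tiles, and no earlier
  exchange tile has this label. Outgoing wires and $k=1$ are symmetric,
  so (b) holds.

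  The owner of the job with label $\xi$ is the rank $r$ with
  $32P_{r-1}\leq\xi<32P_r$. Take any tile $(t,k,l)$ of the job, and $f$
  as in \eqref{eq:exch}. Since $\xi<2k2^t<32P_f$, the owner exists and
  $r\leq f$. Hence
  \begin{displaymath}
    2^t\leq\xi<32P_r\leq2^{d_r}\qquad\text{and}\qquad
    2^{-t}\leq l2^{-t}<16Q_r\leq2^{-a_r},
  \end{displaymath}
  so $a_r\leq t\leq d_r$. If $2^m$ is the leading bit of $l$, then
  $\xi$ is a multiple of $2^{t-m-1}$, and slack $10$ gives
  \begin{displaymath}
    2^{t-m-1}\geq\frac{2^t}{2l}>\frac{1}{32Q_r}\geq32x_r.
  \end{displaymath}
  Thus $\xi$ is a multiple of the power of two $32x_r$. The interval
  $[32P_{r-1},32P_r)$ contains only one such multiple, so $r$ owns at
  most one exchange job. In all, a rank owns at most two jobs of the
  corner stage and one of each other stage. This completes (a).

  By Lemma~\ref{lem:size}, $O(p+H)$ wires touch an exchange tile. The
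  stages $0,1,2,5,7$ have $O(p)$ gates. Every other external wire
  leaves the latest gate of a reduce job or enters the earliest gate of
  a broadcast job. This proves (c).
\end{proof}

\paragraph{Groups.}
Let $(a,d)$ satisfy \eqref{eq:K}. Partition the processors from left to
right into \emph{groups} $G_0,\ldots,G_{n-1}$. Each is a longest
possible run of at most nine processors whose latest arrival time is at
most their earliest deadline. A group is \emph{full} if it has nine
members, and \emph{short} otherwise. Let $D_g$ be the earliest deadline
in $G_g$, attained by processor $\kappa(g)$. Let $A_g$ be the latest
arrival time in $G_g$ if the group is full, and let $A_g=D_g$ if it is
short. Then
\begin{displaymath}
  a_r\leq A_g\leq D_g\leq d_r\qquad\text{for all } r\in G_g.
\end{displaymath}
A full group has one processor for each job. A short group does not,
but $A_g=D_g$ ensures that all its jobs are of constant duration.

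\begin{lemma}
  \label{lem:groups}
  The instance $(A,D+12)$ on $n$ ranks has slack $10$, and
  $H(A,D+12)=O(p+H(a,d))$.
\end{lemma}

\begin{proof}
  For $g<n-1$, there is a processor $\iota(g)$, in $G_g$ or first in
  $G_{g+1}$, with $A_g\leq a_{\iota(g)}$. This is clear for a full
  group. For a short group, the next processor $r$ could not be added.
  Since $d_r\geq a_i$ for all $i\leq r$, the reason must be that
  $a_r>D_g=A_g$.

  The map $\kappa$ is injective, $\iota$ takes each value at most
  twice, and $\iota(g)\leq\kappa(h)$ for $g<h$. Using \eqref{eq:K} for
  the terms with $g<h$, and $A_g\leq D_g$ for the term with $g=h$, we
  get
  \begin{displaymath}
    \sum_{g:\,g\leq h}2^{A_g-D_h}\leq3\qquad\text{and}\qquad
    \sum_{h:\,h\geq g}2^{A_g-D_h}\leq2.
  \end{displaymath}
  This gives the slack. The function $z2^{-z}$ decreases for $z\geq2$.
  So the term of $g<h$ in $H(A,D+12)$ is at most $(e+12)2^{-e-12}$,
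  where $e=d_{\kappa(h)}-a_{\iota(g)}\geq0$. Each pair $i\leq j$ occurs
  at most twice as $(\iota(g),\kappa(h))$, and the pairs with $i=j$
  contribute $O(p)$. Summing gives the second claim.
\end{proof}

\paragraph{Schedule.}
Build the tile network and its jobs for $(A,D+12)$, with the sum over
$G_g$ as input $g$. In a full group, the last member takes the input
job, and each other job of $g$ goes to a member of its own. In a short
group, the last member takes all jobs. A wire between different
processors becomes a message.

By Lemma~\ref{lem:jobs}(b), if a gate has two incoming external wires,
we can mark one that comes from a lower stage as \emph{early}. If it
has two outgoing external wires, we mark one that leads to a higher
stage as \emph{late}. A gate of time $t$ and stage $s$ is evaluated at
the end of round
\begin{displaymath}
  T=t+32s+9.
\end{displaymath}
The resulting \emph{tile scan} is given as Algorithm~\ref{alg:scan}.

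\begin{algorithm}
  \caption{The tile scan for processor $r\in G_g$. The operations of
    the loop are carried out in the order of their rounds. Empty sums
    are omitted.}
  \label{alg:scan}
  \begin{algorithmic}
    \State Rounds $A_g+1,\ldots,A_g+8$: pass a running sum along $G_g$
    in rank order
    \State $L\gets$ the exclusive (or inclusive) prefix sum of $r$
    within $G_g$
    \For{each gate in a job of $r$, with evaluation round $T$}
    \State Round $T-16$: receive on its early wire, if any
    \State Round $T$: receive on its other incoming external wire, if
    any, and evaluate it
    \State Round $T+1$: send on its outgoing external wire that is not
    late, if any
    \State Round $T+17$: send on its late wire, if any
    \EndFor
    \State Rounds $D_g+248,\ldots,D_g+255$: the holder of output $S$ of
    $g$ sends it to the other members
    \State $W_r\gets S\oplus L$
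  \end{algorithmic}
\end{algorithm}

Every message is sent in time. Consider a wire between gates with
evaluation rounds $T_1$ and $T_2$. If they are in the same stage, the
wire is neither early nor late, and $T_1+1\leq T_2$. Otherwise
$T_2\geq T_1+33$, and so $T_1+17\leq T_2-16$.

The loop is one-ported. A member of a full group has at most one job,
whose gates have distinct times. Only its earliest gate can have an
early wire, and only its latest gate a late wire, so there is no
conflict. In a short group, all gate times $t$ are among the $16$
integers of $[A_g-1,A_g+14]$. A receive takes place in round $t+9+16m$,
where $m=2s-1$ for an early wire and $m=2s$ otherwise. The round
determines $t$ and $m$, and hence, by Lemma~\ref{lem:jobs}(a), the gate
and the wire. The same holds for the sends, which take place in rounds
$t+10+16m$ with $m\in\{2s,2s+1\}$. For the same reasons, a processor
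evaluates at most one gate per round.

The three parts of the algorithm do not overlap. The input node of $g$
has $T=A_g+8$, by which time the last member holds the sum of the
group. All communication of the loop comes later. The output gate has
$T=(D_g+14)+224+9=D_g+247$, and the lower stages of $g$ are finished by
round $(D_g+14)+192+9+17=D_g+232$. Thus processor $r$ acts only after
time $A_g\geq a_r$, and is done by time $D_g+255\leq d_r+255$.

The first and last parts use $O(p)$ messages and applications of
$\oplus$. Lemmas~\ref{lem:size}, \ref{lem:jobs} and~\ref{lem:groups}
bound those of the loop. This establishes our main result.

\begin{theorem}
  \label{thm:mp}
  Let $(a,d)$ be known in advance and satisfy \eqref{eq:K}. In the
  one-ported model with buffered messages, Algorithm~\ref{alg:scan}
  solves the exclusive or inclusive scan problem for $(a,d+255)$ and
  any associative operator. It uses $O(p+H(a,d))$ messages of one
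  vector each, and $O(p+H(a,d))$ applications of $\oplus$, at most one
  per processor and round.
\end{theorem}

\section{Consequences}

Suppose first that all processors arrive at time $0$. A common deadline
$\ceil{\log_2p}+k$ gives $p+H=\Theta(p+2^{-k}p\log p)$, the trade-off
between depth and size known from the circuits of Han and
Carlson~\cite{HanCarlson}. For nondecreasing deadlines, \eqref{eq:K} is
equivalent to the single inequality $\sum_r2^{-d_r}\leq1$. Up to a
constant, the possible departure times are then the codeword lengths of
prefix codes. For example, every processor $r$ can be released after
$\log_2(r+2)+2\log_2\log_2(r+2)+O(1)$ rounds, however large $p$ is, but
not every $r$ after $\log_2(r+2)+O(1)$ rounds.

For arbitrary arrival times and a common deadline,
Theorems~\ref{thm:lower} and~\ref{thm:mp} give a formula for the
\emph{completion time}, at which the last processor finishes.

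\begin{corollary}
  \label{cor:completion}
  For known arrival times $a$, the optimal completion time of either
  scan lies between $F(a)$ and $F(a)+O(1)$, where
  \begin{displaymath}
    F(a)=\max\Bigl\{\log_2\sum_i2^{a_i},\
    \max_i\bigl(a_i+\log_2(p-i)\bigr)\Bigr\}.
  \end{displaymath}
\end{corollary}

An MPI library does not normally know the arrival times. A \emph{fixed
program} gives each processor a sequence of steps that depends only on
$p$ and its rank. A step has at most one send and one receive. It
begins, and performs its send, in the round after the previous step
ends, or after arrival in the case of the first step. It ends in that
round or in the round in which the expected message is sent, whichever
is later. The \emph{loss} of a fixed program is the largest difference,
over all $a$, between its completion time and the optimum for $a$.

The algorithms of~\cite{Traff25} are fixed programs with loss at least
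$\log_2p-O(1)$. If only the last processor is late, it still has to
perform that many steps, although $O(1)$ would do.

\begin{corollary}
  \label{cor:fixed}
  The smallest loss of a fixed program for either scan is
  $\log_2\log_2p\pm O(1)$. A loss of $\log_2\log_2p+O(1)$ is attained
  with $O(p)$ messages and applications of $\oplus$.
\end{corollary}

\begin{proof}
  Let $h=\sum_{k=1}^p1/k=\Theta(\log p)$. The instance with
  $a^0_i=-\ceil{\log_2(p-i)}$ and common deadline $d^0=\ceil{\log_2h}$
  satisfies \eqref{eq:K}. Each $i$ contributes at most
  $(d^0-a^0_i)/h=O(1)$ to $H$, so $H=O(p)$. Take the schedule of
  Theorem~\ref{thm:mp} for this instance as a fixed program, with one
  step for each round in which a processor communicates. For actual
  arrival times $a$, let $m=\max_i(a_i-a_i^0)\leq F(a)+1$. By induction
  on $t$, a step scheduled for round $t$ begins and ends by round
  $t+m$. The completion time is thus at most $F(a)+d^0+256$.

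  Conversely, consider any fixed program, with loss $\lambda$. The time
  of each event is a maximum of times of preceding events plus
  constants. The completion time therefore has the form
  $\max_i(a_i+c_i)$, with integers $c_i\geq0$ that do not depend on
  $a$. For $a_i=-c_i$ it is $0$, so $\sum_i2^{-c_i}\leq1$ by
  Theorem~\ref{thm:lower}. Now let processor $i$ arrive at time $0$ and
  all others at time $-p$. Then $F(a)\leq1+\log_2(p-i)$, and
  Corollary~\ref{cor:completion} gives
  $c_i\leq\log_2(p-i)+\lambda+O(1)$. Hence $h\,2^{-\lambda-O(1)}\leq1$,
  that is, $\lambda\geq\log_2\log_2p-O(1)$.
\end{proof}

\section{Summary}

For one-ported processors with buffered messages, and for circuits of
fan-out two, the $2p$ inequalities \eqref{eq:K} decide up to an
additive constant which given arrival times and deadlines a scan can
meet. The number of applications of $\oplus$ that this takes is
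$\Theta(p+H)$. We have not optimized the constants or implemented the
algorithm. With $c=255$, Algorithm~\ref{alg:scan} is not a practical
replacement for the doubling algorithms.

The best constants remain open. For circuits the constant is not zero:
the instance $a=(0,1,0)$, $d=(2,2,2)$ satisfies \eqref{eq:K}, but for a
non-commutative operator, $V_1$ must pass two gates on its way to
$W_2$. We also leave open whether buffering can be avoided when the
intervals $[a_r,d_r]$ cover a period without gaps, and whether a
similar characterization holds when messages take several rounds to
arrive.

\begin{thebibliography}{99}

\bibitem{BrentKung}
R.~P. Brent and H.~T. Kung.
A regular layout for parallel adders.
\emph{IEEE Transactions on Computers}, 31(3):260--264, 1982.

\bibitem{Faraj}
A.~Faraj, P.~Patarasuk, and X.~Yuan.
A study of process arrival patterns for MPI collective operations.
\emph{International Journal of Parallel Programming}, 36(6):543--570, 2008.

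\bibitem{GilbertMoore}
E.~N. Gilbert and E.~F. Moore.
Variable-length binary encodings.
\emph{Bell System Technical Journal}, 38(4):933--967, 1959.

\bibitem{Golumbic}
M.~C. Golumbic.
Combinatorial merging.
\emph{IEEE Transactions on Computers}, 25(11):1164--1167, 1976.

\bibitem{HanCarlson}
T.~Han and D.~A. Carlson.
Fast area-efficient VLSI adders.
In \emph{8th IEEE Symposium on Computer Arithmetic}, pages 49--56, 1987.

\bibitem{HeldSpirkl}
S.~Held and S.~Spirkl.
Fast prefix adders for non-uniform input arrival times.
\emph{Algorithmica}, 77, 2017. arXiv:1411.2917.

\bibitem{HillisSteele}
W.~D. Hillis and G.~L. Steele, Jr.
Data parallel algorithms.
\emph{Communications of the ACM}, 29(12):1170--1183, 1986.

\bibitem{HKP}
H.~J. Hoover, M.~M. Klawe, and N.~J. Pippenger.
Bounding fan-out in logical networks.
\emph{Journal of the ACM}, 31(1):13--18, 1984.

\bibitem{KirkpatrickKlawe}
D.~G. Kirkpatrick and M.~M. Klawe.
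Alphabetic minimax trees.
\emph{SIAM Journal on Computing}, 14(3):514--526, 1985.

\bibitem{KoggeStone}
P.~M. Kogge and H.~S. Stone.
A parallel algorithm for the efficient solution of a general class of
recurrence equations.
\emph{IEEE Transactions on Computers}, 22(8):786--793, 1973.

\bibitem{Marendic}
P.~Marendi\'c, J.~Lemeire, D.~Vu\v{c}ini\'c, and P.~Schelkens.
A novel MPI reduction algorithm resilient to imbalances in process
arrival times.
\emph{The Journal of Supercomputing}, 72, 2016.

\bibitem{MPI}
MPI Forum.
\emph{MPI: A Message-Passing Interface Standard. Version 4.1}, 2023.

\bibitem{RSW}
D.~Rautenbach, C.~Szegedy, and J.~Werber.
The delay of circuits whose inputs have specified arrival times.
\emph{Discrete Applied Mathematics}, 155(10):1233--1243, 2007.

\bibitem{Thiele}
C.~Thiele.
\emph{Wave Packet Analysis}.
CBMS Regional Conference Series in Mathematics 105, AMS, 2006.

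\bibitem{Traff25}
J.~L. Tr\"aff.
Communication round and computation efficient exclusive prefix-sums
algorithms (for MPI\_Exscan).
arXiv:2507.04785, 2025.

\bibitem{Traff26}
J.~L. Tr\"aff.
Two efficient message-passing exclusive scan algorithms.
arXiv:2604.25667, 2026.

\bibitem{Zimmermann}
R.~Zimmermann.
Non-heuristic optimization and synthesis of parallel-prefix adders.
In \emph{International Workshop on Logic and Architecture Synthesis}, 1996.

\bibitem{Zonal}
Zonal decomposition and polynomial-time algorithms for size--delay
fronts of prefix networks with real arrival times.
arXiv:2612.23095, 2026.

\end{thebibliography}

\end{document}
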